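# Pointwise Recovery of Sparse Additive Models: Many Integrals for Nearly the Price of One

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f(\mathbf y)=\sum_{l\in S}\phi_l(y_l)$ be a sparse additive model on $[-1,1]^d$, with at most $k$ centered components of smoothness $s$. We ask how many point queries are needed to split a single value $f(\mathbf x)$ into its contributions $\phi_l(x_l)$, each within error $\epsilon$. Because of the centering, this amounts to $k$ integration problems. One such problem costs about $m=\epsilon^{-1/s}$ queries, or $m=\epsilon^{-2/(2s+1)}$ with randomization, and existing methods use order $km$. We show that the answer is $(k+m)^{1+o(1)}$, up to a factor $\log d$. For deterministic algorithms the $o(1)$ cannot be removed. The main tool is an explicit factorial design in which a sign attached to each factor is independent of the full level of every other factor. The scheme is non-adaptive and has optimal dependence on bounded and Gaussian noise. It also computes the exact Shapley values of an additive black box with $k$ features and $m$ background points from $(k+m)^{1+o(1)}$ evaluations.

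## 1 Introduction

Additive models are often chosen because their predictions can be explained one variable at a time. In high dimensions one usually assumes that few variables matter, which leads to the sparse additive model (SPAM)

$$f(y_1,\dots,y_d)=\sum_{l\in S}\phi_l(y_l),\qquad |S|\le k,\qquad \int_{-1}^1\phi_l(t)\,dt=0. \tag{1.1}$$

Tyagi, Krause and Gärtner [1] showed how to approximate every component uniformly from point queries of $f$. For components of smoothness $s$, a dimension count shows that a deterministic method needs order $k\epsilon^{-1/s}$ queries to do this within error $\epsilon$.

To explain one prediction $f(\mathbf x)$, however, only the $k$ numbers $\phi_l(x_l)$ are needed. *What does it cost to recover the components at a single point?* The increments $\phi_l(x_l)-\phi_l(0)$ are cheap, since one can move one coordinate at a time. The difficulty lies in the centering condition of (1.1), which [1] imposes for identifiability. Passing from an increment to $\phi_l(x_l)$ requires the integral of $\phi_l-\phi_l(0)$.

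We thus face $k$ integration problems with unrelated integrands, and a query returns only one number. If each integral needs $m$ nodes, one would expect to pay $km$. We show that the cost is essentially $k+m$.

**Related work.** The method of [1] uses $O(k\epsilon^{-1/4}\log d)$ queries for $C^5$ components. Later work [2, 3] allows interactions and weaker smoothness. It first identifies $S$, under a signal strength assumption, and then samples along the active axes. Combined with optimal univariate quadrature [6, 7], this solves our problem with order $km$ further queries. The numbers $\phi_l(x_l)$ are also the Shapley values [4] of $f$ at $\mathbf x$ for the uniform background distribution. Hu and Wang [5] compute Shapley values of an additive black box from $O(k)$ background averages, which is again order $km$ evaluations for $m$ background points. We know of no earlier bound below this product.

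Latin hypercube sampling integrates the *sum* of the components well [9], but does not separate them. Orthogonal arrays of strength two separate them, but need $1+k(m-1)$ runs [10]. Our designs satisfy a one-sided form of orthogonality. For four-level factors this is the strength $2+$ condition of He, Cheng and Tang [11].

Our tools come from coding theory. The designs are related by transposition to codes with many disjoint recovery sets [12, 13]. Arithmetic modulo a prime is unavailable here, since a query adds real numbers with unit coefficients. We start from the matching vector codes of Yekhanin and Efremenko, as developed by Dvir, Gopalan and Yekhanin [14]. There, each point of a set is isolated by one modular equation. Lattice points on a sphere give such sets, an idea that goes back to Behrend [16] and is also used in [17]. For prime moduli, one equation limits the set to about the square root of the size of the group [14, 15]. We overcome this by using several equations, each of which doubles the precision. Our superlinear lower bound adapts the subsampling argument of Katz and Trevisan [13].

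**Our contributions.**

1. We determine the query complexity of pointwise recovery, for deterministic and for randomized algorithms, up to $\log d$ and a factor subpolynomial in $\min\{k,m\}$. No signal strength assumption is needed. We also show that $O(k+m)$ queries do not always suffice for deterministic algorithms, even when $S$ is known.
2. We construct explicit designs that apply $k$ equal-weight quadrature rules of $m$ nodes each, exactly and simultaneously, using $(k+m)^{1+o(1)}$ queries.
3. We show that bounded noise is amplified by only a constant, and that Gaussian noise of variance $\sigma^2$ adds $O(\sigma^2\epsilon^{-2}\log d)$ queries. Both orders are optimal.

## 2 Problem statement

Write $[n]=\{1,\dots,n\}$. Fix $s>0$ and put $\nu=\lceil s\rceil-1$. Let $2\le k\le d$, and let $f$ have the form (1.1), with $S$ unknown and $\phi_l=0$ for $l\notin S$. We make two assumptions.

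1. Each $\phi_l$ lies in the Hölder ball $\mathcal H^s$. That is, its derivatives of orders $0,\dots,\nu$ are bounded by $1$ on $[-1,1]$, and $|\phi_l^{(\nu)}(t)-\phi_l^{(\nu)}(t')|\le|t-t'|^{s-\nu}$.
2. Each $\phi_l$ has integral zero over $[-1,1]$.

Given $\mathbf x\in[-1,1]^d$ and $0<\epsilon<1$, an algorithm queries $f$ at no more than $n$ points of the cube. It must return $\widehat{\boldsymbol\phi}\in\mathbb R^d$ with

$$\max_{l\in[d]}|\widehat\phi_l-\phi_l(x_l)|\le\epsilon. \tag{2.1}$$

A randomized algorithm must succeed with probability at least $2/3$ for each $f$, and is assumed to be measurable. Our lower bounds allow adaptive queries. If $S$ is known, for instance from [1, 3], one can take $d=k$.

The letter $C$ denotes constants that depend at most on $s$ and may change from line to line. Constants $C_\delta$ may also depend on $\delta$. We set

$$\Lambda(\mu)=\exp\Big(\sqrt{\log(\mu+16)}\;\log\log(\mu+16)\Big).$$

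Thus $\Lambda\ge e$, and $\Lambda(\mu)=\mu^{o(1)}$ as $\mu\to\infty$.

## 3 The sampling scheme and algorithm

Suppose that each coordinate $l$ has a list of nodes $t_{l,1},\dots,t_{l,m}$. The basic task is to compute all the numbers

$$\theta_l=\phi_l(x_l)-\frac1m\sum_{j=1}^m\phi_l(t_{l,j}).$$

If the nodes form a good quadrature rule, then $\theta_l\approx\phi_l(x_l)$ by Assumption 2.

A small example, obtained by transposing a code of the kind used in [12], shows why $km$ queries are unnecessary. Let $d=k$ and $m\le\sqrt k$. Identify the coordinates with distinct points of $\mathbb F_q^2$, for a prime $q\in[\sqrt k,2\sqrt k]$, and number $m$ of the directions in this plane. Query $\mathbf x$, and the following modifications of it.

- For each line of direction $j\le m$, move every coordinate $l$ on the line to $t_{l,j}$.
- For each $l_0$, move every $l\ne l_0$ to $t_{l,j}$ if the line joining $l$ to $l_0$ has direction $j\le m$.

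Subtract $f(\mathbf x)$ from all answers. The answer for $l_0$, minus the answers for the $m$ lines through $l_0$, equals $m\theta_{l_0}$. This takes at most $3k+1$ queries. Repeating it for longer lists costs order $m\sqrt k$, so a different construction is needed in general.

**Definition 1.** Let $m$ be a power of two. A *$(K,m)$-design* is a finite nonempty set $\Omega$ with maps $\chi_b:\Omega\to\{\pm1\}$ and $J_b:\Omega\to[m]$, for $b\in[K]$, such that:

- **(D1)** the pair $(\chi_b,J_b)$ takes each of its $2m$ values equally often;
- **(D2)** for $b'\ne b$, the sign $\chi_{b'}$ sums to zero on every level set of $(\chi_b,J_b)$.

Its *size* is $|\Omega|$.

Given a design and a map $h:[d]\to[K]$ of coordinates into buckets, we query the points $\mathbf y(\omega)$, $\omega\in\Omega$, where

$$y_l(\omega)=\begin{cases}x_l&\text{if }\chi_{h(l)}(\omega)=1,\\ t_{l,\,J_{h(l)}(\omega)}&\text{if }\chi_{h(l)}(\omega)=-1.\end{cases} \tag{3.1}$$

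Then, for every bucket $b$,

$$\frac2{|\Omega|}\sum_{\omega\in\Omega}\chi_b(\omega)f(\mathbf y(\omega))=\sum_{l:\,h(l)=b}\theta_l. \tag{3.2}$$

Indeed, $\phi_l(y_l(\omega))$ depends only on $(\chi_{h(l)},J_{h(l)})(\omega)$. It contributes $\theta_l$ if $h(l)=b$, by (D1), and zero otherwise, by (D2).

If $m$ is not a power of two, pad each list with copies of $x_l$ up to the next power of two $\bar m$, and multiply the left side of (3.2) by $\bar m/m$. In all cases each answer has a weight of absolute value at most $4/|\Omega|$.

**The algorithm for pointwise recovery.** Algorithm 1 applies (3.2) to a few quadrature rules and hash maps. It has a deterministic version (D) and a randomized version (R). Section 4 describes its ingredients, and the supplementary material contains the remaining proofs.

---

**Algorithm 1** Recovering the values $\phi_l(x_l)$

1. Set $K=2^{17}k$ and choose integers $M,L$. Take $h_1,\dots,h_L:[d]\to[K]$ from Lemma 3 (D), or independently and uniformly at random (R).
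2. For each $i\in[L]$, form the rules $Q_1,\dots,Q_{\nu+1}$ of (4.2) with $M$ panels. Use zero shifts (D), or fresh independent uniform shifts (R).
3. For each $i\in[L]$ and $p\in[\nu+1]$, evaluate (3.2) using $h_i$, the nodes of $Q_p$ and a design from Theorem 3. Sum over $p$ with the weights $\gamma_p$ of Section 4 to obtain numbers $Y_{i,b}$.
4. (D) Return the $\mathbf z$ of least $\ell_1$ norm with $\sum_{l:h_i(l)=b}z_l=Y_{i,b}$ for all $i,b$. (R) Return $\widehat\phi_l=\operatorname{median}_iY_{i,h_i(l)}$.

---

**Theorem 1.** *For suitable $M$ and $L$, the following hold for every $\mathbf x$.*

1. *Let $m=\epsilon^{-1/s}$. Version (D) achieves (2.1) for all $f$, with at most*
$$(k+m)\,\Lambda(\min\{k,m\})^C\,\log(ed/k)\quad\text{queries.}$$
2. *Let $m=\epsilon^{-2/(2s+1)}$ and $0<\beta\le1/3$. For each $f$, version (R) achieves (2.1) with probability at least $1-\beta$, with at most*
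$$(k+m)\,\Lambda(\min\{k,m\})^C\,\log(d/\beta)\quad\text{queries.}$$

*For any $\delta>0$, the factor $(k+m)\Lambda(\min\{k,m\})^C$ may be replaced by $C_\delta\big(k^{1+\delta}+m\log^{C_\delta}(k+2)\big)$.*

**Theorem 2.** *There is $c_0=c_0(s)>0$ such that the following hold for every $\mathbf x$ and every $\epsilon\le c_0$, even if $S$ is known to lie in $[k]$.*

1. *Every deterministic algorithm needs $\Omega(k+\epsilon^{-1/s})$ queries.*
2. *Every randomized algorithm needs $\Omega(k+\epsilon^{-2/(2s+1)})$ queries.*
3. *If $\epsilon\le c_0k^{-s}$ and $k\ge16$, every deterministic algorithm needs $\Omega(k\log k/\log\log k)$ queries.*

For example, take $d=k$ and $\epsilon=c_0k^{-s}$, and consider deterministic algorithms. One contribution costs $\Theta(k)$ queries, and uniform recovery costs $\Theta(k^2)$. All $k$ contributions together cost $k^{1+o(1)}$, but not $O(k)$.

## 4 Analyzing the algorithm

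We treat in turn the designs, the quadrature rules and the final decoding.

**Isolating points on a sphere.** Fix integers $r>c\ge1$ and $B\ge2$. Put $N=B^{2^c-1}$, and let $P$ be the power of two with

$$2rBN\le P<4rBN. \tag{4.1}$$

**Lemma 1.** *There is a set $U\subseteq\{0,\dots,N-1\}^r$ with $|U|\ge N^{r-2}/r$ and the following property. Each $u\in U$ has vectors $v_0,\dots,v_{c-1}\in\mathbb Z^r$ such that the only $u'\in U$ satisfying*
$$\langle v_a,u-u'\rangle\equiv0\pmod P\qquad(0\le a<c)$$
*is $u'=u$.*

The set $U$ lies on a sphere, so the tangent hyperplane at $u$ isolates $u$. Testing that hyperplane directly would need a modulus of order $rN^2$, which makes $U$ far too sparse in $\mathbb Z_P^r$. We first test only the leading base-$B$ digit of the normal vector. A point that passes must be closer to $u$, which leaves room to test the next two digits without wrapping around. We then test four digits, and so on. For large $B$, the $c$ tests allow $|U|\approx P^{(1-2^{-c})(r-2)}$.

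**Designs of nearly linear size.** We take $\Omega=\mathbb Z_P^r\times\mathbb Z_P$, with one factor for each $u\in U$. At $(z,t)\in\Omega$, the sign of factor $u$ is a square wave in $t+\langle u,z\rangle$. Its level is determined by the coset of $z$ modulo $v_0,\dots,v_{c-1}$. For large $c$ and $r/c$, the numbers of factors and of levels can both be $|\Omega|^{1-o(1)}$.

**Theorem 3.** *For every $K\ge1$ and every power of two $m$, there is a $(K,m)$-design of size at most*
$$(K+m)\,\Lambda(\min\{K,m\})^C,$$
*where $C$ is absolute. For every $\delta>0$, there is also one of size at most $C_\delta(K^{1+\delta}+m\log^{C_\delta}(K+2))$. Both can be constructed in time polynomial in $K+m$.*

Identity (3.2) uses neither smoothness nor centering, so it applies to an additive function on any product of sets. Given background points $\mathbf t_1,\dots,\mathbf t_m$, consider the game $T\mapsto\frac1m\sum_jf(\mathbf x_T,(\mathbf t_j)_{T^c})$. Every marginal contribution of player $l$ equals $\theta_l$, so $\theta_l$ is its Shapley value. Taking $h$ to be the identity gives the following.

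**Corollary 1.** *The Shapley values of an additive function of $k$ features, at any point and for any $m$ background points, can be computed exactly from $(k+m)\Lambda(\min\{k,m\})^C$ non-adaptive evaluations.*

These evaluations mix coordinates from different background points, which the usual coalition queries do not.

**Quadrature from equal-weight rules.** Since (3.2) computes unweighted averages, we build a high-order rule from a few of them. This is Richardson extrapolation combined with stratification, in the spirit of [7, 8]. For shifts $\xi_0,\dots,\xi_{M-1}\in[0,1]$ and $p\in[\nu+1]$, let

$$Q_p\phi=\frac1{pM}\sum_{a=0}^{M-1}\sum_{j=0}^{p-1}\phi\Big(-1+\frac2M\Big(a+\frac{j+\xi_a}p\Big)\Big). \tag{4.2}$$

Let $\gamma_1,\dots,\gamma_{\nu+1}$ solve the Vandermonde system $\sum_p\gamma_p=1$ and $\sum_p\gamma_pp^{-i}=0$ for $1\le i\le\nu$. Put $Q=\sum_p\gamma_pQ_p$.

**Lemma 2.** *Let $\phi\in\mathcal H^s$ have integral zero. Then $|Q\phi|\le CM^{-s}$ for all shifts. For independent uniform shifts, $\mathbb E(Q\phi)^2\le CM^{-2s-1}$.*

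**The final estimate.** Write $Q^{(i)}$ for the rule used with $h_i$. By (3.2),

$$Y_{i,b}=\sum_{l:\,h_i(l)=b}\big(\phi_l(x_l)-Q^{(i)}\phi_l\big). \tag{4.3}$$

The summands vanish outside $S$, so these are exact measurements of a $k$-sparse vector. Version (R) decodes them by the median rule of [20]. Version (D) uses the standard expander argument [18, 19].

**Lemma 3.** *Let $K=2^{17}k$ and $L=8+\lceil\log_2(d/k)\rceil$. There are maps $h_1,\dots,h_L:[d]\to[K]$ such that every $k$-sparse vector is the unique vector of least $\ell_1$ norm with its bucket sums.*

Once one point has been treated, further points are cheap. Lemma 3 and (3.2) with $m=1$ give all increments $\phi_l(x_l)-\phi_l(x'_l)$ exactly, from $O(k\log(ed/k))$ queries.

## 5 Impact of noise on the algorithm

Each bucket sum is a signed average over a whole design, and this makes the scheme stable. In this section $m=\epsilon^{-2/(2s+1)}$ and $0<\beta\le1/3$.

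**Arbitrary bounded noise.** Suppose that an adversary changes each answer by at most $\kappa$.

**Theorem 4.** *With the number of queries in Theorem 1(2), version (R) has error at most $\epsilon+C\kappa$ with probability at least $1-\beta$. For $\kappa\le1$, every algorithm has error $\Omega(\kappa)$ on some instance with probability at least $1/2$.*

The admissible noise level therefore does not depend on $k$ or $d$.

**Stochastic noise.** Suppose instead that the answers carry independent $\mathcal N(0,\sigma^2)$ errors. We repeat each design until it contains at least $C\sigma^2/\epsilon^2$ queries.

**Theorem 5.** *With this modification, version (R) achieves (2.1) with probability at least $1-\beta$, using at most*
$$\Big((k+m)\Lambda(\min\{k,m\})^C+C\sigma^2/\epsilon^2\Big)\log(d/\beta)$$
*queries. For $d\ge4$ and $\epsilon\le c_0$, every algorithm needs $\Omega(k+m+\sigma^2\epsilon^{-2}\log d)$ queries.*

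Fix $\sigma,\delta>0$, and note that $m\Lambda(m)^C=O(\epsilon^{-2})$. For $d\ge4$ and $\epsilon\le\min\{c_0,k^{-1/2-\delta}\}$, the complexity is then $\Theta(\epsilon^{-2}\log d)$. This parametric rate is independent of $k$ and holds for every $s>0$.

## 6 Conclusion

Learning the components of a SPAM everywhere costs the product of the sparsity and the univariate complexity. Learning them at one point costs essentially their sum, and this is achieved by a non-adaptive and stable scheme. The saving in Theorem 3 is asymptotic, and we have not optimized its constants. Two gaps remain in the noiseless case. We have not determined the exact dependence on $d$. For $d=k\asymp m$, the deterministic overhead over $k+m$ lies between order $\log k/\log\log k$ and $\Lambda(k)^C$.

## References

[1] H. Tyagi, A. Krause, and B. Gärtner. Efficient sampling for learning sparse additive models in high dimensions. In *NIPS*, 2014.

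[2] H. Tyagi, A. Kyrillidis, B. Gärtner, and A. Krause. Algorithms for learning sparse additive models with interactions in high dimensions. arXiv:1605.00609.

[3] H. Tyagi and J. Vybíral. Learning general sparse additive models from point queries in high dimensions. arXiv:1801.08499.

[4] S. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. In *NIPS*, 2017.

[5] L. Hu and K. Wang. Computing SHAP efficiently using model structure information. arXiv:2309.02417.

[6] N.S. Bakhvalov. On the approximate calculation of multiple integrals. 1959. English translation in *J. Complexity*, 31, 2015.

[7] S. Haber. Stochastic quadrature formulas. *Math. Comp.*, 23, 1969.

[8] N. Chopin and M. Gerber. Higher-order Monte Carlo through cubic stratification. *SIAM J. Numer. Anal.*, 62, 2024.

[9] M. Stein. Large sample properties of simulations using Latin hypercube sampling. *Technometrics*, 29, 1987.

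[10] C.R. Rao. Factorial experiments derivable from combinatorial arrangements of arrays. *Suppl. J. Roy. Statist. Soc.*, 9, 1947.

[11] Y. He, C.-S. Cheng, and B. Tang. Strong orthogonal arrays of strength two plus. *Ann. Statist.*, 46, 2018.

[12] A. Fazeli, A. Vardy, and E. Yaakobi. PIR with low storage overhead: coding instead of replication. arXiv:1505.06241.

[13] J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *STOC*, 2000.

[14] Z. Dvir, P. Gopalan, and S. Yekhanin. Matching vector codes. *SIAM J. Comput.*, 40, 2011.

[15] A. Bhowmick, Z. Dvir, and S. Lovett. New bounds for matching vector families. arXiv:1204.1367.

[16] F.A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 32, 1946.

[17] N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. In *STOC*, 2012.

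[18] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In *Allerton*, 2008.

[19] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[20] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 55, 2005.

# Supplementary Material

Section A collects auxiliary facts. Sections B and C construct the designs. Sections D and E prove the noiseless upper bounds, Section F proves the lower bounds, and Section G treats noise.

## A Auxiliary results

**Proposition 1.** *A $(K_0,m_0)$-design of size $n_0$ yields, for every $K$ and every power of two $m$, a $(K,m)$-design of size at most*
$$4n_0\max\{1,K/K_0\}\max\{1,m/m_0\}.$$

*Proof.* Discarding factors preserves (D1) and (D2). So does merging the values of each $J_b$ in groups of equal size. To multiply the number of levels by $2^a$, use $\Omega\times[2^a]$, with signs $\chi_b(\omega)$ and levels $(J_b(\omega),i)$ at $(\omega,i)$.

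To multiply the number of factors by $2^a$, use $\Omega\times\mathbb F_2^{a+1}$. For $w\in\{1\}\times\mathbb F_2^a$, put
$$\chi_{b,w}(\omega,z)=\chi_b(\omega)(-1)^{\langle w,z\rangle},\qquad J_{b,w}(\omega,z)=J_b(\omega).$$
Fixing $z$ verifies (D1), and also (D2) for factors with $b'\ne b$. For $b'=b$ and $w'\ne w$, fix $\omega$ instead. The vectors $w,w'$ are linearly independent, so $(-1)^{\langle w',z\rangle}$ sums to zero on each level set of $\langle w,z\rangle$. For $K>K_0$, the least sufficient $a$ has $2^{a+1}\le4K/K_0$. ∎

**Proposition 2** ([18]; [19, Chapter 13]). *Consider a bipartite graph with left degree $L$, in which every set $T$ of at most $2k$ left vertices has at least $(1-\eta)L|T|$ neighbors, where $\eta<1/6$. Let $A$ be its adjacency matrix, with columns indexed by the left vertices. Then every $k$-sparse $\mathbf z$ is the unique minimizer of $\|\mathbf z'\|_1$ subject to $A\mathbf z'=A\mathbf z$.*

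**Proposition 3.** *There is $a_*=a_*(s)>0$ with the following property. For every integer $M\ge1$ and every $l\in[d]$, there are functions $\psi_{l,1},\dots,\psi_{l,M}$ with disjoint supports, which vanish at $x_l$ and have mean $a_*M^{-s-1}$ on $[-1,1]$. Any combination of them with coefficients in $[-1,1]$ lies in $\mathcal H^s$ after centering.*

*Proof.* Fix a nonzero smooth $\psi\ge0$ supported in $(0,1)$. Divide $[-1,1]$ into $2M$ intervals of length $1/M$, and choose $M$ of them whose interiors avoid $x_l$. On the interval with left endpoint $t_j$, use $aM^{-s}\psi(M(t-t_j))$.

The $i$th derivative of a combination is bounded by $CaM^{i-s}$ for $0\le i\le\nu+1$. The bounds for $i=\nu$ and $i=\nu+1$ give Hölder constant at most $2Ca$. Centering at most doubles the supremum norm. It suffices to take $a$ small and $a_*=\frac a2\int\psi$. ∎

## B Proof of Lemma 1

The squared Euclidean norm takes at most $rN^2$ values on $\{0,\dots,N-1\}^r$. Let $U$ be a largest level set, so that $|U|\ge N^{r-2}/r$.

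For $0\le a\le c$ put $N_a=B^{2^c-2^a}$. Then $N_0=N$ and $N_c=1$. For $a<c$, the number $N_{a+1}$ divides $N_a$, and

$$N_a^2/N_{a+1}=B^{2^c}=BN. \tag{B.1}$$

Fix $u\in U$, and let $\rho_a\in\{0,\dots,N_a-1\}^r$ be its coordinatewise remainder modulo $N_a$. Thus $\rho_0=u$ and $\rho_c=0$. Define

$$v_a=(\rho_a-\rho_{a+1})/N_{a+1}\in\{0,\dots,N_a/N_{a+1}-1\}^r.$$

Suppose that $u'\in U$ satisfies the congruences, and write $\Delta=u-u'$. We prove by induction that

$$2\langle\rho_a,\Delta\rangle=\|\Delta\|_2^2\qquad(0\le a\le c). \tag{B.2}$$

For $a=0$ this follows from $\|u-\Delta\|_2=\|u\|_2$. Suppose it holds for some $a<c$. Cauchy–Schwarz gives $\|\Delta\|_2\le2\|\rho_a\|_2<2\sqrt r\,N_a$. By (B.1) and (4.1),

$$|\langle v_a,\Delta\rangle|<\sqrt r\,\frac{N_a}{N_{a+1}}\cdot2\sqrt r\,N_a=2rBN\le P.$$

This integer is divisible by $P$, so it is zero. Hence $\langle\rho_{a+1},\Delta\rangle=\langle\rho_a,\Delta\rangle$, which proves (B.2) for $a+1$. Taking $a=c$ in (B.2) gives $\Delta=0$. ∎

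## C Proof of Theorem 3

### C.1 The basic design

**Lemma 4.** *With the parameters of Lemma 1, there is a $(|U|,P^{r-c})$-design of size $P^{r+1}$.*

*Proof.* Let $\Omega=\mathbb Z_P^r\times\mathbb Z_P$. Define $\operatorname{sq}:\mathbb Z_P\to\{\pm1\}$ to be $1$ exactly on $\{0,\dots,P/2-1\}$. Then $\operatorname{sq}(t+P/2)=-\operatorname{sq}(t)$.

For $u\in U$, let $H_u$ be the subgroup of $\mathbb Z_P^r$ generated by its vectors $v_0,\dots,v_{c-1}$. The order of $H_u$ divides $P^c$, so its index is a multiple of $P^{r-c}$. Choose a map $\pi_u:\mathbb Z_P^r/H_u\to[P^{r-c}]$ with fibers of equal size, and set

$$\chi_u(z,t)=\operatorname{sq}(t+\langle u,z\rangle),\qquad J_u(z,t)=\pi_u(z+H_u).$$

For each $z$, half of the values of $t$ give each sign. This proves (D1).

Let $u'\in U$ differ from $u$. By Lemma 1, the image of $H_u$ under $w\mapsto\langle u'-u,w\rangle$ is a nonzero subgroup of $\mathbb Z_P$. Since $P$ is a power of two, this subgroup contains $P/2$. Choose $w\in H_u$ with $\langle u'-u,w\rangle=P/2$. The bijection
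$$(z,t)\mapsto(z+w,\;t-\langle u,w\rangle)$$
preserves $\chi_u$ and $J_u$, and reverses $\chi_{u'}$. This proves (D2). ∎

### C.2 Choosing the parameters

Write $K_0=|U|$, $m_0=P^{r-c}$ and $n_0=P^{r+1}$. Put $g=2^c-1$.

**First bound.** Let $\mu=\min\{K,m\}$. If $\mu$ is below an absolute constant, Proposition 1 applied to any fixed design gives size $O(Km)=O(K+m)$.

Otherwise put $\lambda=\log_2\mu$ and $B=2$. Take the least $c$ with $g\ge\sqrt\lambda$, so that $g\le2\sqrt\lambda+1$. Let $r=\lceil\lambda/g\rceil+c+2$. For large $\mu$ we have $N=2^g\ge r$. Therefore
$$K_0\ge N^{r-3}\ge\mu,\qquad m_0\ge N^{r-c}\ge\mu.$$
Since $P<8rN$,
$$\log_2n_0\le(r+1)(g+\log_2(8r))\le\lambda+(c+4)g+(r+1)\log_2(8r)=\lambda+O(\sqrt\lambda\log\lambda).$$
Proposition 1 gives size at most $4n_0\max\{K,m\}/\mu\le(K+m)\Lambda(\mu)^C$.

**Second bound.** Fix $c$ with $g\ge6/\delta$. Let $r$ be the least integer exceeding $\max\{c,3\}$ for which $r^{g(r-2)-1}\ge K$, and take $B=r$. Then $K_0\ge K$, $P\le r^{g+3}$ and $r\le C_\delta\log(K+2)$.

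By minimality, $\log K=(1+o(1))\,gr\log r$ as $K\to\infty$. Hence
$$n_0\le r^{(g+3)(r+1)}=K^{1+3/g+o(1)}\le C_\delta K^{1+\delta},\qquad \frac{n_0}{m_0}=P^{c+1}\le r^{(g+3)(c+1)}.$$
Proposition 1 gives size at most $4\max\{n_0,\,mn_0/m_0\}$, as required.

In both cases the sphere and the cosets can be enumerated in time polynomial in $n_0$. ∎

## D Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Rescale a panel to $[0,1]$ and consider the monomial $t^i$, with $0\le i\le\nu$. The sum $\sum_{j=0}^{p-1}(j+\xi)^i$ is a polynomial in $p$ of degree $i+1$, with leading coefficient $1/(i+1)$ and no constant term. Thus
$$\frac1p\sum_{j=0}^{p-1}\Big(\frac{j+\xi}p\Big)^i$$
is a polynomial in $1/p$ of degree at most $i$, with constant term $1/(i+1)$. By the choice of the $\gamma_p$, the rule $Q$ is exact on each panel for polynomials of degree at most $\nu$, whatever the shift.

Let $E_a$ be the contribution of panel $a$ to $Q\phi$, minus half the integral of $\phi$ over that panel. Then $Q\phi=\sum_aE_a$. On each panel, $\phi$ is within $CM^{-s}$ of a Taylor polynomial of degree $\nu$, so $|E_a|\le CM^{-s-1}$. This gives the first bound. For independent uniform shifts, each $Q_p$ is unbiased on each panel. The $E_a$ are then independent with mean zero, which gives the second bound. ∎

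*Proof of Lemma 3.* Choose the maps at random, and join $l\in[d]$ to the $L$ vertices $(i,h_i(l))$. Fix $T\subseteq[d]$ of size $w\le2k$, and expose its $wL$ edges one by one. Each repeats an earlier endpoint with conditional probability at most $w/K=2^{-16}w/(2k)$. The probability of more than $wL/8$ repetitions is at most
$$2^{wL}(w/K)^{wL/8}\le2^{-wL}\big(w/(2k)\big)^w,$$
since $L\ge8$. There are at most $(ed/w)^w$ sets of size $w$. The total failure probability is therefore at most $\sum_{w\ge1}(e/512)^w<1/100$. Outside this event, Proposition 2 applies with $\eta=1/8$. ∎

## E Proof of Theorem 1

**Version (D).** Take $M=\lceil C\epsilon^{-1/s}\rceil$, and $L$ as in Lemma 3. All the rules $Q^{(i)}$ equal one rule $Q$. By (4.3) and Lemma 3, the output is exactly $(\phi_l(x_l)-Q\phi_l)_{l\in[d]}$. Lemma 2 gives (2.1).

**Version (R).** Take $M=\lceil C\epsilon^{-2/(2s+1)}\rceil$, and let $L$ be the least odd integer that is at least $8\log(d/\beta)$. Fix $l\in[d]$. Call $i$ *bad* if either of the following occurs:

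- $h_i(l')=h_i(l)$ for some $l'\in S\setminus\{l\}$;
- $|Q^{(i)}\phi_l|>\epsilon/2$.

The first event has probability at most $k/K\le1/12$. The second has probability at most $1/12$, by Lemma 2 and Chebyshev's inequality. If $i$ is not bad, (4.3) gives $|Y_{i,h_i(l)}-\phi_l(x_l)|\le\epsilon/2$.

The indices are bad independently, each with probability at most $1/4$. By Hoeffding's inequality, at least half are bad with probability at most $e^{-L/8}\le\beta/d$. A union bound over $l$ gives (2.1).

**Number of queries.** Both versions use $(\nu+1)L$ designs, each with $K=2^{17}k$ factors and at most $2(\nu+1)M\le Cm$ levels. Theorem 3 gives the stated counts, because multiplying the argument of $\Lambda$ by a constant changes $\log\Lambda$ by at most a constant factor. ∎

## F Proof of Theorem 2

Let $k'=\lfloor k/2\rfloor\ge k/3$ and $c_0=a_*/32$. For $\boldsymbol\alpha\in[-1,1]^{k'\times M}$, define

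$$f_{\boldsymbol\alpha}(\mathbf y)=\sum_{l=1}^{k'}\sum_{j=1}^M\alpha_{l,j}\big(\psi_{l,j}(y_{k'+l})-\psi_{l,j}(y_l)\big).$$

The means cancel in pairs, so $f_{\boldsymbol\alpha}$ satisfies our assumptions by Proposition 3. Its centered components obey

$$\phi_l(x_l)=a_*M^{-s-1}\sum_j\alpha_{l,j}\qquad(l\le k'). \tag{F.1}$$

A query is a linear functional of $\boldsymbol\alpha$. For each $l$, it involves at most two of the coefficients $\alpha_{l,j}$. To treat randomized algorithms we choose $\boldsymbol\alpha$ at random. By averaging, it is then enough to bound the success probability of a deterministic algorithm.

### F.1 The term $k$

Take $M=1$ and $\boldsymbol\alpha$ uniform in $[-1,1]^{k'}$. A successful output determines $\boldsymbol\alpha$ within $\eta=\epsilon/a_*\le1/32$ in the $\ell_\infty$ norm. Suppose that $n\le k'/2$.

By orthogonalizing, and giving extra information if necessary, we may assume that the algorithm observes $n$ adaptively chosen orthonormal functionals. Each sequence of answers defines an affine subspace of dimension $k'-n$, on which the output is constant. By repeated use of Fubini's theorem, volume in $\mathbb R^{k'}$ is the integral over the answers of volume within these subspaces.

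In one subspace, the set of successful $\boldsymbol\alpha$ has $\ell_\infty$ diameter at most $2\eta$. Its dilation by $1/(2\eta)$ about any of its points stays in that subspace and in $[-2,2]^{k'}$. The whole success set thus has volume at most $(2\eta)^{k'-n}4^{k'}$. Its probability is at most $(8\eta)^{k'/2}\le1/2$. So every algorithm, randomized or not, needs $n>k'/2$.

### F.2 The term $m$

We follow the classical argument of [6]. Take $M=3n$, with $\alpha_{l,j}=0$ for $l>1$. At least $n$ of the coefficients $\alpha_{1,j}$ appear in no query.

For a deterministic algorithm, run it on $f=0$. Setting all the unseen coefficients to $1$, or all to $-1$, does not change the answers. By (F.1), $\epsilon\ge a_*n(3n)^{-s-1}$, so $n=\Omega(\epsilon^{-1/s})$.

For a randomized algorithm, let the $\alpha_{1,j}$ be independent uniform signs, and reveal those that appear in a query. The sum of the remaining signs takes values spaced by $2$, each with probability at most $\min\{1/2,n^{-1/2}\}$. Success requires it to lie in a given interval of length $2\tau$, where $\tau=\epsilon M^{s+1}/a_*$.

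If $\tau<1$, the interval contains at most one value. If $1\le\tau\le\sqrt n/4$, it contains at most $2\tau$ values. In both cases the success probability is at most $1/2$. Hence $\tau>\sqrt n/4$, which gives $n=\Omega(\epsilon^{-2/(2s+1)})$. Together with F.1, this proves parts 1 and 2.

### F.3 The superlinear bound

Take $M=k$, and consider the queries that a deterministic algorithm makes on $f=0$. Let $A\in\mathbb R^{n\times k'k}$ map $\boldsymbol\alpha$ to the values of $f_{\boldsymbol\alpha}$ at these points. Denote its columns by $A_{l,j}$.

If $A\boldsymbol\alpha=0$, the algorithm cannot distinguish $f_{\boldsymbol\alpha}$ from $f_{-\boldsymbol\alpha}$. Since $\epsilon\le a_*k^{-s}/8$, (F.1) and scaling give
$$\Big|\sum_j\alpha_{l,j}\Big|\le\frac k8\|\boldsymbol\alpha\|_\infty\qquad(\boldsymbol\alpha\in\ker A,\ l\le k').$$
By the Hahn–Banach theorem, each functional $\boldsymbol\alpha\mapsto\sum_j\alpha_{l,j}$ is within $\ell_1$ distance $k/8$ of the row space of $A$. Summing over $l$, we obtain $W\in\mathbb R^{k'\times n}$ with

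$$\sum_{l,j}\|WA_{l,j}-\mathbf e_l\|_1\le k'k/8. \tag{F.2}$$

Put $q=8n/k$. Call $(l,j)$ *good* if $\|WA_{l,j}-\mathbf e_l\|_1\le1/2$ and $|\operatorname{supp}A_{l,j}|\le q$. The average support size is at most $2n/k$. By (F.2) and Markov's inequality, at least half of the pairs are good. Consequently, at least $k'/3$ indices $l$ have at least $k/4$ good pairs. A good column is nonzero, so $q\ge1$.

Good columns with distinct first indices are linearly independent. Indeed, $\sum_l\lambda_lA_{l,j(l)}=0$ implies
$$\|\boldsymbol\lambda\|_1=\Big\|\sum_l\lambda_l(\mathbf e_l-WA_{l,j(l)})\Big\|_1\le\tfrac12\|\boldsymbol\lambda\|_1.$$

For fixed $l$, each row lies in at most two supports, so a good support meets at most $q$ others. Each of the above indices $l$ therefore has at least $D=k/(8q)$ good columns with pairwise disjoint supports.

Suppose that $D\ge1$. Form a set $R$ by keeping each row independently with probability $D^{-1/q}$. A good support lies in $R$ with probability at least $1/D$. So each of those indices $l$ has a good column supported in $R$ with probability at least $1-1/e$. By linear independence, this can happen for at most $|R|$ indices. Taking expectations,
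$$nD^{-1/q}\ge(1-1/e)\,k'/3\ge k/15.$$
Since $n=qk/8$, we get $D\le(2q)^q$. This also holds when $D<1$. Hence $k\le8q(2q)^q$, so $q=\Omega(\log k/\log\log k)$. This proves part 3. ∎

## G Proofs of Theorems 4 and 5

**Upper bounds.** Put $\Gamma=\sum_p|\gamma_p|$, which depends only on $s$. Recall that the weights in one design are at most $4/|\Omega|$ in absolute value. Bounded noise therefore changes each $Y_{i,b}$, and hence each median, by at most $4\Gamma\kappa$. This proves the upper bound in Theorem 4.

Repeating a design preserves (D1) and (D2). If every design has at least $n_1$ points, the Gaussian error in $Y_{i,b}$ has variance at most $16\Gamma^2\sigma^2/n_1$. For $n_1\ge768\,\Gamma^2\sigma^2/\epsilon^2$, the error in $Y_{i,h_i(l)}$ exceeds $\epsilon/2$ in absolute value with probability at most $1/12$.

Add this event to the definition of a bad index in Section E. The indices are still bad independently, with probability at most $1/4$, and every other index gives an estimate within $\epsilon$. The same median argument applies. Repetition adds at most $n_1$ queries to each design, which proves the upper bound in Theorem 5.

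**Lower bounds.** Use Proposition 3 with $M=1$, and put $g_l=\psi_{l,1}-a_*$. Then $g_l\in\mathcal H^s$ is centered, $\|g_l\|_\infty\le1$ and $g_l(x_l)=-a_*$.

Under bounded noise, both functions $\pm\kappa g_1(y_1)$ are consistent with all answers being zero. On one of them the error is at least $a_*\kappa$ with probability at least $1/2$. This completes Theorem 4.

Under Gaussian noise, consider $f_l(\mathbf y)=(3\epsilon/a_*)g_l(y_l)$ for $l\in[d]$. An output satisfying (2.1) identifies $l$. By the chain rule, even for adaptive queries, the Kullback–Leibler divergence of the transcript under $f_l$ from that under $f=0$ is at most $9n\epsilon^2/(2a_*^2\sigma^2)$. Fano's inequality gives
$$\frac23\log d\le\frac{9n\epsilon^2}{2a_*^2\sigma^2}+\log2.$$
For $d\ge4$ this yields $n=\Omega(\sigma^2\epsilon^{-2}\log d)$. The bound $\Omega(k+m)$ follows from Theorem 2(2), because a randomized algorithm with exact answers can add the noise itself. ∎
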